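# Normality and Modulability Indices: A Short Proof of the Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the duality between the normality index and the modulability index of a closed convex cone in a reflexive Banach space. The key step is one Hahn-Banach extension. No polar calculus, weak topology or compactness is needed. One of the two duality formulas is obtained for every convex cone in every normed space. The robustness of solidity for nontrivial closed convex cones also receives a short proof.

*Mathematics Subject Classifications:* 46B20, 46B40, 52A05.

*Key Words:* Convex cones, normality index, modulability index, Hahn-Banach theorem.

## 1 Introduction

Iusem and Seeger [5] attach two indices to a convex cone in a normed space. The normality index controls the size of order intervals. The modulability index controls the cost of writing a vector as a difference of two elements of the cone. The central result linking them is [5, Theorem 6]: for a closed convex cone in a reflexive Banach space, passing to the dual cone exchanges the two indices. Our purpose is to prove this theorem with as little machinery as possible.

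We keep the notation of [5]. Let $X$ be a real normed space with closed unit ball $B_X$, and let $(X^*,\|\cdot\|_*)$ be its dual. A convex cone is a nonempty set $K\subset X$ that is stable under addition and under multiplication by nonnegative scalars. Its dual cone is
$$K^+=\{y\in X^*:\ \langle y,u\rangle\ge 0\ \ \forall u\in K\}.$$
The modulability index $\mu$ and the normality index $\nu$ are defined by
$$\mu(K)=\sup\{r\ge0:\ rB_X\subset K^\bullet\},\qquad K^\bullet=\operatorname{co}[(K\cap B_X)\cup-(K\cap B_X)],$$
$$\nu(K)=\sup\{r\ge0:\ rK_\bullet\subset B_X\},\qquad K_\bullet=(B_X+K)\cap(B_X-K).$$
Since $K\cap B_X$ is convex, $K^\bullet$ consists of the differences $u-v$ with $u\in K\cap tB_X$ and $v\in K\cap(1-t)B_X$ for some $t\in[0,1]$. In other words,
$$K^\bullet=\{u-v:\ u,v\in K,\ \|u\|+\|v\|\le1\}.\tag{1}$$

The idea of the proof is that decomposing a linear form on $X$ as a difference is the same as extending it from the antidiagonal $\{(x,-x):x\in X\}$ to $X\times X$. A single bound on the extension gives at once the continuity of the two components, their positivity, and the estimate on their norms.

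Section 2 carries this out and compares the argument with earlier ones. Section 3 is independent of it and shortens the proof of another result of Iusem and Seeger, the robustness theorem for solid cones [5, Theorem 5].

## 2 Normality versus Modulability

### 2.1 The Use of the Hahn-Banach Theorem

We use the Hahn-Banach theorem [11, Chapter 3] in the following form.

**(HB)** *Let $C$ be a convex absorbing set in a real vector space $Z$, and let $\ell$ be a linear form on a subspace $L$. Then $\ell$ has a linear extension to $Z$ that is at most $1$ on $C$ if and only if $\ell$ is at most $1$ on $C\cap L$.*

The "only if" part is trivial. The "if" part is the usual dominated extension theorem for the sublinear function $p(z)=\inf\{t>0:z\in tC\}$, since the hypothesis gives $\ell\le p$ on $L$, and $p\le1$ on $C$.

We also need two textbook consequences of the Hahn-Banach theorem:
$$\|x\|=\sup_{y\in B_{X^*}}\langle y,x\rangle\qquad\forall x\in X,\tag{2}$$
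and, for a closed convex cone $K$,
$$K=\{x\in X:\ \langle y,x\rangle\ge0\ \ \forall y\in K^+\}.\tag{3}$$
No other outside result is used.

### 2.2 From Extension to Decomposition

**Lemma 1.** *Let $K$ be a convex cone in a normed space $X$, and let $y\in X^*$. Then $y\in(K^+)^\bullet$ if and only if $\langle y,x\rangle\le1$ for all $x\in K_\bullet$.*

*Proof.* Put $A=B_X-K$. The set $A\times A$ is convex and absorbing, and it contains $(x,-x)$ exactly when $x\in K_\bullet$.

Every linear form on $X\times X$ can be written $F(a,b)=g(a)+h(b)$, where $g,h$ are linear forms on $X$, not assumed continuous. One has
$$F\le1\ \text{ on } A\times A\quad\Longleftrightarrow\quad g,h\in K^+\ \text{ and }\ \|g\|_*+\|h\|_*\le1.\tag{4}$$
Indeed, assume the left-hand side. Letting $a,b$ range over $B_X$ shows that $g,h$ are continuous and $\|g\|_*+\|h\|_*\le1$. Evaluating $F$ at $(-tu,0)$ and $(0,-tu)$, with $u\in K$ and $t\to\infty$, shows that $g,h\in K^+$. Conversely, if $g,h\in K^+$, then $g\le\|g\|_*$ and $h\le\|h\|_*$ on $A$.

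Now $F(x,-x)=(g-h)(x)$. So, by (1) and (4), $y\in(K^+)^\bullet$ means that the linear form $(x,-x)\mapsto\langle y,x\rangle$ has a linear extension to $X\times X$ that is at most $1$ on $A\times A$. By (HB), this holds if and only if $\langle y,x\rangle\le1$ for all $x\in K_\bullet$. □

### 2.3 The Duality Formulas

The next statement contains [5, Theorem 6].

**Theorem 1.** *Let $K$ be a convex cone in a normed space $X$. Then:*

*(a) $\nu(K)=\mu(K^+)$.*

*(b) If $K$ is closed and $X$ is a reflexive Banach space, one also has $\mu(K)=\nu(K^+)$.*

*Proof.* (a) For each $r\ge0$, formula (2) and Lemma 1 give
$$rK_\bullet\subset B_X\quad\Longleftrightarrow\quad\langle y,x\rangle\le1\ \ \forall x\in K_\bullet,\ \forall y\in rB_{X^*}\quad\Longleftrightarrow\quad rB_{X^*}\subset(K^+)^\bullet.$$
Thus $\nu(K)$ and $\mu(K^+)$ are suprema of the same set.

(b) Part (a), applied to the cone $K^+$ in $X^*$, gives $\nu(K^+)=\mu(K^{++})$. By (3), the canonical isometry of $X$ onto $X^{**}$ carries $K$ onto $K^{++}$. Hence $\mu(K^{++})=\mu(K)$. □

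### 2.4 Comparison with Earlier Proofs

The content of Theorem 1 is classical. Part (a) goes back to Grosberg and Krein [4]. Part (b) goes back to Ellis [3], whose result covers closed convex cones in nonreflexive Banach spaces as well. That extension is not part of [5, Theorem 6] and is not reproved here. Further treatments are due to Ng [9] and to Batty and Robinson [1]. For these attributions we follow [5] and the survey in [6, Section 3].

The proof in [5] works with the polar sets $\operatorname{pol}(C)=\{y\in X^*:\langle y,x\rangle\le1\ \forall x\in C\}$. It rests on two identities,
$$\operatorname{pol}(K^\bullet)=(K^+)_\bullet\qquad\text{and}\qquad\operatorname{pol}(K_\bullet)=(K^+)^\bullet,$$
which are derived there from calculus rules quoted without proof. Each derivation needs the polar of an intersection. The usual rule for this comes from the bipolar theorem, requires closed sets, and yields a closed convex hull. One must therefore know that $B_X\pm K$, $B_{X^*}\pm K^+$ and $(K^+)^\bullet$ are closed, and this is where weak compactness enters.

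Lemma 1 is the second identity, proved directly. The extension produces an exact decomposition, so there is no closure to remove. Since the lemma is used in both directions, the first identity is not needed at all. Table 1 summarizes the savings.

| Ingredient | Proof in [5] | Present proof |
|---|---|---|
| Polar identities to be established | two | one |
| Rule for the polar of an intersection | in both identities | replaced by one use of (HB) |
| Closedness of sums and convex hulls | needed | not needed |
| Identification of $K^{++}$ with $K$ | for both formulas | for (b) only |

Table 1. Ingredients of the two proofs

The individual devices in Lemma 1 are borrowed. The closest work is that of Messerschmidt [7], who expresses normality by means of the diagonal of $X\times X$. He then dualizes by polar calculus, and a weak\* closedness condition has to be checked [7, Theorem 3.4]. Forcing an extension to be positive by bounding it on a neighborhood minus the cone is the idea behind the extension theorem of Bauer [2] and Namioka [8]. What this note offers is the observation that these two devices together reduce the theorem to the elementary equivalence (4). We do not know of a published proof in this form, but the comparison above is limited to the arguments of [5] and [7], and a proof made of such classical ingredients may be familiar to specialists.

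## 3 Robustness of Solidity

A convex cone is *nontrivial* if it is neither $\{0\}$ nor $X$, and *solid* if it has an interior point. For nontrivial closed convex cones $K$ and $Q$, the solidity coefficient and the gap distance are
$$\varphi(K)=\sup\{r\ge0:\ z+rB_X\subset K\ \text{ for some unit vector } z\},$$
$$\delta(K,Q)=\max\Big\{\sup_{x\in K\cap B_X}\operatorname{dist}[x,Q],\ \sup_{x\in Q\cap B_X}\operatorname{dist}[x,K]\Big\}.$$
The cone $K$ is solid exactly when $\varphi(K)>0$. Also $\varphi(K)\le1$, since the origin is not interior to $K$.

The last assertion of the next theorem is [5, Theorem 5]. It is proved there through two technical lemmas and a doubly indexed approximation. The cancellation argument of Rådström [10] replaces both lemmas.

**Theorem 2.** *Let $K$ and $Q$ be nontrivial closed convex cones in a normed space $X$. Then*
$$\varphi(Q)\ \ge\ \varphi(K)-(1+\varphi(K))\,\delta(K,Q).\tag{5}$$
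*In particular, $Q$ is solid whenever $\delta(K,Q)<\varphi(K)/(1+\varphi(K))$.*

*Proof.* Write $\delta=\delta(K,Q)$, and let $z+rB_X\subset K$ with $\|z\|=1$ and $r\ge0$. It is enough to show that $\varphi(Q)\ge r-(1+r)\delta$, for (5) then follows by letting $r\to\varphi(K)$. We may assume that $(1+r)\delta<r$. Take any $s$ strictly between these two numbers.

The points of $z+rB_X$ lie in $K$ and have norm at most $1+r$, so their distance to $Q$ is less than $s$. Hence every $x\in z+(r-s)B_X$ satisfies
$$x+sB_X\subset z+rB_X\subset Q+sB_X.$$
Since $Q+Q\subset Q$, induction gives $nx+sB_X\subset Q+sB_X$ for all $n\ge1$. Thus $\operatorname{dist}[x,Q]\le s/n$ for all $n$, and $x\in Q$ because $Q$ is closed. This proves $\varphi(Q)\ge r-s$. Finally, let $s$ decrease to $(1+r)\delta$. □

As a by-product, the Lipschitz estimate of [5, Corollary 9] holds without reflexivity or completeness.

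**Corollary 1.** *For nontrivial closed convex cones $K$ and $Q$ in a normed space,*
$$|\varphi(K)-\varphi(Q)|\le2\,\delta(K,Q).$$

*Proof.* Use $\varphi(K)\le1$ in (5), and then exchange $K$ and $Q$. □
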